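# The Limits of Linear Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Valiant and Valiant showed that every suitably continuous, real-valued linear property of a distribution has a near-optimal estimator that is linear in the fingerprint of the sample. We show that this fails when one linear estimator must serve several properties, and we determine how much is lost.

We first construct a Lipschitz linear property of $\Theta(\log n)$ distributions on $n$ elements, with values in a Euclidean space. For constant accuracy, $O(n/\log n)$ samples from each distribution suffice, but every linear estimator needs $\Omega(n)$.

We then fix the number $d$ of distributions and study *universal* linear estimators, whose coefficients depend linearly on the property. Suppose $k^{1-o(1)}\le n=o(k\log k)$. Give such an estimator $Ck$ samples, for a constant $C>1$, and compare it on each continuous property with the best $k$-sample estimator for that property. Up to an additive error $k^{-\Omega(1)}$, the optimal ratio of errors is exactly $1+\Lambda_d(\sqrt C)$. Here $\Lambda_d(\rho)$ is the least $L_1$ norm of a function on $\mathbb R^d$ whose Fourier transform is $1$ on the unit ball and $0$ beyond radius $\rho$.

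For $C=1+\eta$ with $\eta$ small, the ratio grows as $\frac4{\pi^2}\log\frac1\eta$ for one distribution and as $\Theta(\eta^{-1/2})$ for two. Reducing it to $3$ takes $C=\Theta(d^2)$. In the same regime, a nonlinear property-independent estimator has ratio $2+o(1)$ for every fixed $d$ and $C>1$.

## 1 Introduction

A sample is usually asked more than one question. For symmetric properties of distributions on a large domain, there are two standard ways to answer. One can fit a histogram to the data and read every answer from it. Or one can apply a *linear estimator*, a fixed weighted sum of the numbers of elements seen once, twice, and so on.

Valiant and Valiant used the first approach to estimate entropy from $O(n/\log n)$ samples [17]. They then showed that the second is as good [18]. For any one continuous, real-valued linear property, and accuracy $k^{-o(1)}$, some linear estimator with $(1+o(1))k$ samples comes within a factor $2+o(1)$ of the best $k$-sample estimator.

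Their theorem moves the optimization from the data to the property, since the coefficients come from a linear program solved anew for each property. The explicit distance estimators of [18] use no optimization. Their coefficients come from evaluating the property's characteristic function at fixed points, and so depend linearly on the property. The authors expected this machinery to give near-optimal estimators for other properties too. This raises the question:

*Can one estimator, linear in both the data and the property, be near-optimal for all properties?*

We show that it cannot be near-optimal in the sense of [18], and we find the exact tradeoff between its error and its number of samples. The tradeoff holds for any fixed number of distributions, when $k$ is above the order $n/\log n$ and at most $n^{1+o(1)}$. A closed-form estimator comes arbitrarily close to it. One consequence is that the theorem of [18] is false for vector-valued properties, even of a single distribution. With logarithmically many distributions the failure is larger: linear estimators can lose the entire $\log n$ saving, at constant accuracy in the Euclidean norm.

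### 1.1 Techniques

Represent a probability $x$ by $t=2\sqrt{xk\log k}$. In this coordinate, $Ck$ samples act as a sharp low-pass filter on the histogram. Frequencies below $\sqrt C$ can be estimated with polynomially small error, using Hermite polynomials as coefficients. Frequencies above $\sqrt C$ cannot be detected. The "Poisson matrices" of [18] point to this coordinate: their tridiagonal generator encodes the Laguerre recurrence, and Poisson averages of Laguerre polynomials oscillate in $\sqrt x$.

A competitive universal estimator must therefore reproduce frequencies below $1$, and it must discard those above $\sqrt C$. Averaging over translations turns its expectation into convolution with a kernel $\varphi$, so its ratio is at least $\|\delta_0-\varphi\|=1+\|\varphi\|_1$. Most of the work lies in deriving this operator from an estimator that has arbitrary coefficients and succeeds only with probability $2/3$.

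For the matching upper bound, we split $\delta_0-\varphi$ into positive and negative parts. Convolving the true histogram with each part turns the estimator's bias into a pair of indistinguishable instances. No linear programming duality is needed.

### 1.2 Further Directions

The exact tradeoff is proved for fixed $d$ and $C$, and it does not cover $n=\Theta(k\log k)$. Its hard properties come from a compactness argument. The $n$ versus $n/\log n$ example is explicit, but uses $\Theta(\log n)$ distributions. It would be interesting to interpolate between the two results.

## 2 Related Work

### 2.1 Property Estimation

After [18], polynomial approximation gave minimax rates for entropy [12, 19], for $L_1$ distance [11], and for the class of Lipschitz properties [9]. Polyanskiy and Wu [15] established a general duality between two-point lower bounds and linear estimators, for one real functional at a time. Hao, Orlitsky, Suresh and Wu [10] gave a unified estimator that competes with the empirical estimator run on more samples. Our benchmark is instead the optimal estimator for each property. Histograms of several distributions are studied in [16].

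Nonlinear property-independent estimators include profile maximum likelihood [1] and local moment matching [7]. For a continuous property of one distribution, Hao and Orlitsky [8] showed that profile maximum likelihood with $4k$ samples is within a factor $2+o(1)$ of the best $k$-sample error, down to accuracy $k^{-c}$. Our Theorem 4 is a statement of this kind, included for comparison.

The closest lower bound is due to Han [6]. Under a mild assumption, he shows that estimators which output a single distribution lose a logarithmic factor in samples at accuracies below $k^{-1/3}$. That is a price for universality. Our bounds concern accuracies $k^{-o(1)}$, where nonlinear universal estimators remain near-optimal, so they isolate the price of linearity.

### 2.2 Linear Methods Elsewhere

Nonlinear methods are known to beat linear ones for recovering a vector from an $\ell_1$ ball in Euclidean norm [4, 13]. Theorem 1 builds this phenomenon into a distribution property.

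Averaging an operator over translations is the Marcinkiewicz–Berman argument behind the Kharshiladze–Lozinski theorem on projections [3]. Our kernels are of de la Vallée Poussin type [14], and band-limited kernels are standard in deconvolution [2]. The estimates of their norms in Appendix E use classical methods. The "fattening" step in Appendix C comes from [17, 18].

## 3 Definitions and Examples

A *tuple* $p$ consists of $d$ distributions on $[n]$. The *type* of element $i$ is the vector $x_i\in[0,1]^d$ of its probabilities. Taking $k$ samples means taking $k$ independent samples from each distribution, and $N_i\in\mathbb N^d$ lists how often $i$ appears. The *fingerprint* is $\mathcal F_j=|\{i:N_i=j\}|$. We write $\langle x\rangle=\frac1d\sum_r|x_r|$, and $|\cdot|$ is the Euclidean norm. Logarithms are natural.

**Definition 1.** A *linear property* is $\pi_f(p)=\sum_if(x_i)$, where $f$ maps $[0,1]^d$ to a finite-dimensional normed space $X$ and $f(0)=0$. Unless stated otherwise, $X=\mathbb R$. The property is *$\delta$-Lipschitz* if $\|f(x)-f(y)\|\le\delta\langle x-y\rangle$. It is *$\delta$-continuous* if $\|f(x)-f(y)\|\le\delta\langle x-y\rangle\log(e/\langle x-y\rangle)$.

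By concavity, a $\delta$-continuous $f$ satisfies
$$\sum_{i\le n}\langle x_i-y_i\rangle\le\Delta\le1\quad\Longrightarrow\quad\sum_{i\le n}\|f(x_i)-f(y_i)\|\le\delta\Delta\log\frac{en}\Delta.\tag{1}$$

**Example 2.** Entropy is $1$-continuous, and the $L_1$ distance between two distributions is $2$-Lipschitz. For $d=1$, the continuity condition of [18] is $|f(x)/x-f(y)/y|\le\delta|\log(x/y)|$. It holds whenever $f$ is $\delta/2$-Lipschitz. In turn, it implies that $f(x)-f(1)x$ is $2\delta$-continuous. Our lower bounds use Lipschitz properties, and our upper bounds cover all continuous ones.

**Definition 3.** A *linear estimator* outputs $\sum_i\beta(N_i)=\sum_j\beta(j)\mathcal F_j$ for some $\beta:\mathbb N^d\to X$. A *universal linear estimator* is a linear map $f\mapsto\beta^f$ assigning a linear estimator to each real continuous property. Coefficients may depend on $n$ and on the sample size.

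Allowing a coefficient for $\mathcal F_0$ adds nothing, because $\sum_j\mathcal F_j$ and $\sum_jj_1\mathcal F_j$ are known. Any rule that outputs a signed histogram $\sum_j\mathcal F_j\mu_j$, for fixed measures $\mu_j$, is a universal linear estimator. Examples are the empirical estimator, the jackknife, and the recipe behind Constructions 33 and 38 of [18].

**Definition 4.** An estimator has *error at most $\epsilon$* if, on every tuple, it is within $\epsilon$ of the property with probability at least $2/3$. We write $\mathrm{opt}_k(\pi)$ for the infimum of the errors of all $k$-sample estimators of $\pi$.

We use the Fourier transform $\hat g(\xi)=\int g(t)e^{-\mathrm i\xi\cdot t}dt$. The total variation norm of a measure $\mu$ is $\|\mu\|$.

**Definition 5.** For $\rho>1$,
$$\Lambda_d(\rho)=\inf\{\|\varphi\|_{L_1(\mathbb R^d)}:\ \hat\varphi=1\text{ for }|\xi|\le1,\ \ \hat\varphi=0\text{ for }|\xi|\ge\rho\}.$$

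### 3.1 Poisson Samples

Let $poi(\lambda,j)=e^{-\lambda}\lambda^j/j!$. If we take $Poi(k)$ samples from each distribution, the counts $N_{ir}$ are independent with laws $Poi(kx_{ir})$. All $d$ sample sizes equal $k$ with probability at least $(3\sqrt k)^{-d}$. A failure probability in the Poisson model therefore transfers to exactly $k$ samples at the cost of a factor $(3\sqrt k)^d$. We ignore the rounding of sample sizes such as $Ck$.

## 4 Summary of Results

**Theorem 1.** *Let $n$ be large and even, and let $d=\lceil200\log n\rceil$. There is a $14$-Lipschitz linear property $\pi$ of $d$ distributions, with values in the unit ball of a Euclidean space of dimension $n^{O(1)}$, such that:*

*(a) For each fixed $\epsilon>0$, $O_\epsilon(n/\log n)$ samples suffice to estimate $\pi$ to within $\epsilon$ with probability $1-o(1)$.*

*(b) For every linear estimator taking $k\le n/1500$ samples, there is a tuple on which it errs by at least $1-o(1)$ with probability at least $1-1/n$.*

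So below $n/1500$ samples, a linear estimator does essentially no better than outputting zero. The empirical estimator is linear and has error $O(\sqrt{n/k})$, so the order $n$ in (b) is tight.

The remaining theorems concern the regime
$$d\text{ fixed},\qquad k\to\infty,\qquad k^{1-o(1)}\le n=o(k\log k).\tag{R}$$

**Theorem 2.** *Assume (R). Fix $C>1$ and $0<K<1+\Lambda_d(\sqrt C)$. There is a constant $M$ such that, for all large $k$, there are $1$-Lipschitz real properties $\pi_1,\dots,\pi_M$ and an accuracy $\epsilon=\Theta\big(\sqrt{n/(k\log k)}\big)$ for which:*

*(a) Each $\pi_m$ has a $k$-sample linear estimator that is within $\epsilon$ with probability $1-k^{-\omega(1)}$.*

*(b) Every universal linear estimator taking between $k$ and $Ck$ samples has error greater than $K\epsilon$ on some $\pi_m$.*

The constant in Theorem 2 is exact.

**Theorem 3.** *Assume (R). Fix $C>1$ and $K>1+\Lambda_d(\sqrt C)$. There is $c>0$ such that, for large $k$, the $Ck$-sample universal linear estimator of Construction 13 has the following guarantee. On every tuple, with probability $1-k^{-\omega(1)}$, it is within $K\cdot\mathrm{opt}_k(\pi)+k^{-c}$ of all $1$-continuous real properties $\pi$ simultaneously.*

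**Theorem 4.** *Assume (R) and fix $C>1$. There is a nonlinear $Ck$-sample estimator that outputs one nonnegative measure $h$ on types, such that the estimates $\int f\,dh$ have the guarantee of Theorem 3 with $2+o(1)$ in place of $K$.*

The next proposition gives the size of the gap.

**Proposition 6.** *(a) As $\eta\to0$, $\Lambda_1(1+\eta)=(\frac4{\pi^2}+o(1))\log\frac1\eta$. For $d\ge2$, $\Lambda_d(1+\eta)=\Theta_d(\eta^{-(d-1)/2})$.*

*(b) For all $d$ and $\rho>1$, $\ \frac13e^{d/(2e\rho)}\le\Lambda_d(\rho)\le e^{d/(\rho-1)}$.*

Thus in regime (R), a universal linear estimator with $(2d+1)^2k$ samples achieves ratio $3$. Conversely, ratio $K$ requires $C\ge(d/(2e\log3K))^2$.

**Corollary 7.** *For every $K>0$ there is $\eta>0$ such that the following holds for all large $k=n$. Some $1$-Lipschitz linear property of a single distribution, with values in a normed space of dimension $O_K(1)$, has a $k$-sample estimator of error at most $\epsilon'=\Theta_K(1/\sqrt{\log k})$. Yet every linear estimator taking between $k$ and $(1+\eta)k$ samples has error greater than $K\epsilon'$.*

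*Proof.* Choose $\eta$ with $\Lambda_1(\sqrt{1+\eta})>2K$, and apply Theorem 2 with ratio $2K$. Let $f=(f_1,\dots,f_M)$ list the resulting characteristic functions, and let $X\subseteq\ell_\infty^M$ be the span of the values of $f$. Estimating each coordinate and moving to a nearest point of $X$ gives error at most $\epsilon'=2\epsilon$.

The coordinates of a linear estimator with coefficients in $X$ obey every linear relation among the $f_m$. They therefore extend to a universal linear estimator, and Theorem 2(b) applies. ∎

## 5 Frequencies, Estimators, and Lower Bounds

This section proves Theorems 2 and 3, deferring the technical steps to the appendices. Except in Appendices A and E, we assume (R) and write $\ell=\log k$.

### 5.1 What the Samples Can See

For $t\in\mathbb R^d$ let $x(t)=(t_r^2/(4k\ell))_{r\le d}$. Let $t(x)$ be its nonnegative inverse, and put $t_i=t(x_i)$. Define
$$S_p(\xi)=\sum_{i\le n}\prod_{r\le d}\cos(\xi_rt_{ir}).$$
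This is the Fourier transform of the measure $h_p$ that spreads unit weight evenly over the $2^d$ coordinate reflections of each $t_i$.

Let $u_j(v)=H_{2j}(v)/H_{2j}(0)$, where $H_m$ is the physicists' Hermite polynomial.

**Lemma 8.** *For real $v$ and $N\sim Poi(\lambda)$, $\mathbb E\,u_N(v)=\cos(2v\sqrt\lambda)$. Moreover, $|u_j(v)|\le2(1+v^2)e^{v^2/2}$ for every $j$.*

**Lemma 9.** *Fix $C\ge1$ and $\rho<\sqrt C$. Given $Ck$ samples, let $\tilde S(\xi)=\sum_i\prod_ru_{N_{ir}}(\xi_r\sqrt{\ell/C})$. There is $c>0$ such that, with probability $1-k^{-\omega(1)}$,*
$$\int_{|\xi|\le\rho}|\tilde S-S_p|\,d\xi\le k^{1-c}.$$

**Lemma 10.** *Fix $C\ge1$ and $\rho>\sqrt C$. For $k'\le Ck$, let $P_j(t)=\prod_rpoi(k'x_r(t),j_r)$. There is $c>0$ such that, for large $k$, every finite complex measure $\mu$ with $\hat\mu=0$ on $|\xi|<\rho$ satisfies*
$$\sum_{j\in\mathbb N^d}\Big|\int P_j\,d\mu\Big|\le k^{-1/2-c}\|\mu\|.$$

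These three lemmas are proved in Appendix B.

### 5.2 Constructing a Universal Linear Estimator

Let $a>0$ be a small constant. The constants hidden in exponents $O(a)$ depend only on $d$. Put $\tau=k^{a-1}$ and $\chi(x)=\min\{1,(2-\langle x\rangle/\tau)_+\}$. Split $f$ into a light part $f_0=\chi f$ and a heavy part $f_1=f-f_0$. Let $F(t)=f_0(x(t))$, extended by zero to $\mathbb R^d$.

Suppose $f$ is $1$-continuous. Then $|f|=O(\tau\ell)$ on the support of $\chi$, so $f_0$ and $f_1$ are $O(\ell)$-continuous. For large $k$, we have $|F|\le k^{2a-1}$, and $F$ vanishes for $|t|>k^a/2$.

**Fact 11.** *Given $k'\ge k$ samples, with probability $1-k^{-\omega(1)}$ we have $|\sum_if_1(N_i/k')-\pi_{f_1}(p)|\le k^{-a/2+o(1)}$ for all $1$-continuous $f$.*

*Proof.* By Bernstein's inequality, with this probability $\langle N_i/k'-x_i\rangle\le\ell\sqrt{\langle x_i\rangle/k}+\ell^2/k$ for all $i$. Elements with $\langle x_i\rangle\le\tau/2$ then contribute zero to both sums. For the others the deviation is $O(\ell k^{-a/2})\langle x_i\rangle$. Since $\sum_i\langle x_i\rangle=1$, (1) finishes the proof. ∎

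The next proposition, proved in Appendix C, turns matching low frequencies into a lower bound for all estimators.

**Proposition 12.** *Fix $\rho>1$, and let $a$ be sufficiently small. Let $h^0,h^1$ be positive measures on $\mathbb R^d$ whose Fourier transforms agree on $|\xi|<\rho$. Suppose each satisfies*
$$\|h\|\le(1+o(1))n,\qquad\max_r\int x_r(t)\,dh\le1+o(1),\qquad\int_{|t|>k^{4a}}|t|^4\,dh\le\frac1k.$$
*Then every $1$-continuous $f$ satisfies $\ |\int F\,d(h^0-h^1)|\le(2+o(1))\,\mathrm{opt}_k(\pi_f)+k^{-a/3}$.*

**Construction 13.** By Lemma 18 in Appendix E, there are $1<\rho_1<\rho_2<\sqrt C$ and a real radial Schwartz function $\varphi$ with $1+\|\varphi\|_1<K$, such that $\hat\varphi=1$ for $|\xi|\le\rho_1$ and $\hat\varphi=0$ for $|\xi|\ge\rho_2$. Given $Ck$ samples, estimate $\pi_f$ by
$$\sum_if_1\Big(\frac{N_i}{Ck}\Big)+\frac1{(2\pi)^d}\int\hat F(\xi)\,\hat\varphi(\xi)\,\tilde S(\xi)\,d\xi.$$
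This is linear in the fingerprint and in $f$.

*Proof of Theorem 3.* Fact 11 handles the first term. Since $|\hat F|\le k^{-1+O(a)}$, Lemma 9 lets us replace $\tilde S$ by $S_p$ at a cost of $k^{-c+O(a)}$, for all $f$ at once. As $\hat F\hat\varphi$ is even in each coordinate, the second term becomes $\sum_i(\varphi*F)(t_i)$.

It remains to bound $\sum_i(F-\varphi*F)(t_i)$. Elements with $|t_i|>k^a$ contribute $k^{-\omega(1)}$, because $\varphi$ is Schwartz. Let $h$ be the sum of unit point masses at the other $t_i$.

Write $\varphi=\varphi_+-\varphi_-$ in positive and negative parts, and let $\alpha=(1+\|\varphi\|_1)/2$. Since $\int\varphi=1$, we have $\alpha=\|\varphi_+\|_1=1+\|\varphi_-\|_1$. Set
$$h^0=\frac{h+\varphi_-*h}\alpha,\qquad h^1=\frac{\varphi_+*h}\alpha.$$
Both measures have weight at most $n$, and their transforms agree for $|\xi|\le\rho_1$. Because $\varphi_\pm$ are even, each has $\int x_r\le1+O(n/(k\ell))=1+o(1)$. The tail condition of Proposition 12 follows from the decay of $\varphi$. Hence
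$$\Big|\int(F-\varphi*F)\,dh\Big|=\alpha\Big|\int F\,d(h^0-h^1)\Big|\le(1+\|\varphi\|_1+o(1))\,\mathrm{opt}_k(\pi_f)+\alpha k^{-a/3}.$$
Taking $a$ small completes the proof. ∎

### 5.3 The Lower Bound

Let $t_0=2\sqrt{k\ell/n}$, the coordinate of the probability $1/n$. By (R), $t_0\to\infty$. Let $\mathcal D$ be the space of real, smooth, compactly supported functions on $\mathbb R^d$. For $g\in\mathcal D$ define
$$f_g(x)=\tfrac1n\,g\big(t(x)-t_0\mathbf 1\big).$$
For large $k$, $f_g$ is supported where every $nx_r$ lies in $[\frac12,\frac32]$, and it is $O_g(t_0)$-Lipschitz.

Let $\mathcal B_\rho$ be the space of bounded real functions whose distributional Fourier transform is supported in $|\xi|\le\rho$. It is weak-\* closed in $L_\infty$, and its members are real-analytic. Appendix D proves the following.

**Proposition 14.** *Let $\Gamma\subset\mathcal D$ be finite. Suppose that, for infinitely many $k$, some universal linear estimator taking $k'\in[k,Ck]$ samples has error at most $K$ on $\pi_{f_g}$ for every $g\in\Gamma$. Then there is a linear map $G:\operatorname{span}\Gamma\to\mathcal B_{\sqrt C}$ with $\|Gg-g\|_\infty\le K$ for all $g\in\Gamma$.*

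Let $\operatorname{dist}(g)=\inf_b\|g-b\|_\infty$, over real Schwartz functions $b$ with $\hat b$ compactly supported in the open unit ball. It is positive for nonzero $g\in\mathcal D$, since such a $g$ is not analytic.

**Lemma 15.** *If $0<K<1+\Lambda_d(\rho)$, there is a finite $\Gamma\subset\mathcal D$, with $\operatorname{dist}(g)=1$ for all $g\in\Gamma$, such that no linear map $G:\operatorname{span}\Gamma\to\mathcal B_\rho$ has $\|Gg-g\|_\infty\le K$ on $\Gamma$.*

*Proof.* Suppose not. For each $g\in\mathcal D$, the set $\{b\in\mathcal B_\rho:\|b-g\|_\infty\le K\operatorname{dist}(g)\}$ is then nonempty and weak-\* compact. In the product of these sets, linearity is a family of closed constraints, and by assumption any finitely many can be met. So the linear maps $G:\mathcal D\to\mathcal B_\rho$ with
$$\|Gg-g\|_\infty\le K\operatorname{dist}(g)\quad\text{for all }g\in\mathcal D\tag{2}$$
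form a nonempty compact convex set. Conjugations by translations act on this set as commuting continuous affine maps. By the Markov–Kakutani fixed point theorem, some such $G$ commutes with all translations.

Since $\operatorname{dist}(g)\le\|g\|_\infty$, the functional $g\mapsto Gg(0)-g(0)$ has norm at most $K$. Hence $Gg=\varphi*g$ for a measure $\varphi$ with $\|\varphi-\delta_0\|\le K$. As $G$ maps into $\mathcal B_\rho$, we have $\hat\varphi=0$ for $|\xi|\ge\rho$. So $\varphi$ equals its convolution with a suitable Schwartz function, and lies in $L_1$.

Inequality (2) extends to Schwartz functions by uniform approximation. This forces $\hat\varphi=1$ on the unit ball. Therefore $K\ge\|\varphi-\delta_0\|=1+\|\varphi\|_1\ge1+\Lambda_d(\rho)$, a contradiction. ∎

*Proof of Theorem 2.* Choose $\theta>0$ so that $K'=(1+2\theta)K<1+\Lambda_d(\sqrt C)$. Take $\Gamma$ from Lemma 15 for $K'$ and $\rho=\sqrt C$. By Proposition 14, for all large $k$, every estimator as in (b) has error greater than $K'$ on some $\pi_{f_g}$ with $g\in\Gamma$.

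Now fix $g\in\Gamma$. Choose a Schwartz function $b$ with $\|g-b\|_\infty\le1+\theta$ and with $\hat b$ supported in a ball of radius less than $1$. Define
$$b^*(t)=\sum_{\sigma\in\{\pm1\}^d}b(\sigma t-t_0\mathbf 1),$$
where $\sigma t$ is the coordinatewise product. On the nonnegative orthant, the terms with $\sigma\ne\mathbf 1$ are evaluated at points of norm at least $t_0$, so they are uniformly $o(1)$. Thus $\pi_{f_g}(p)$ is within $1+\theta+o(1)$ of
$$\frac1n\sum_ib^*(t_i)=\frac1{n(2\pi)^d}\int\widehat{b^*}\,S_p.$$
Since $\widehat{b^*}=O(1)$, Lemma 9 with $C=1$ lets us replace $S_p$ by $\tilde S$ at a cost of $O(k^{1-c}/n)=o(1)$. This gives a $k$-sample linear estimator that is within $1+2\theta$ with probability $1-k^{-\omega(1)}$.

Finally, divide all the $f_g$ by a common Lipschitz bound $\delta=\Theta(t_0)$, and put $\epsilon=(1+2\theta)/\delta$. ∎

## A Proof of Theorem 1

**The property.** Take a maximal subset of $\{\pm1\}^d$ that contains $\mathbf 1$ and whose distinct words satisfy $|y\cdot y'|\le d/2$. By Hoeffding's inequality, each word excludes at most a $2e^{-d/8}$ fraction of the cube. Removing $\mathbf 1$ therefore leaves a set $Y$ with $\frac12e^{d/8}-1\le|Y|\le2^d$.

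Define $f:[0,1]^d\to\mathbb R^Y$ by
$$z_r(x)=\cos\big(\pi\sqrt{nx_r/2}\big),\qquad\psi(s)=(4|s|-3)_+,\qquad f_y(x)=\frac1n\,\psi\Big(\frac{y\cdot z(x)}d\Big).$$
Since $z(0)=\mathbf 1$, we have $f(0)=0$.

At most one coordinate of $f(x)$ is nonzero. Otherwise, for some $y\ne y'$ and some choice of signs,
$$3d/2<z\cdot(\pm y\pm y')\le d+|y\cdot y'|\le3d/2.$$
Hence the coordinates $\pi_y$ of $\pi=\pi_f$ are nonnegative and sum to at most $1$. Also $|\partial z_r/\partial x_r|\le\pi^2n/4$, so each $f_y$ is $\pi^2$-Lipschitz. A difference $f(x)-f(x')$ has at most two nonzero coordinates, and $\sqrt2\pi^2<14$.

**Part (a).** Let $\alpha=\epsilon^2/9$. Choose a polynomial $Q$, of degree $q=q(\epsilon)\ge1$, within $\alpha$ of $\psi$ on $[-1,1]$. In $Q(y\cdot z/d)$, replace each power $(y\cdot z/d)^m$ by the average of $\prod_{r\in R}y_rz_r$ over the $m$-element sets $R\subseteq[d]$. On $[-1,1]^d$ this changes the power by at most $m^2/d$. For large $n$, the resulting multilinear polynomial $Q_y(z)$ is within $2\alpha$ of $\psi(y\cdot z/d)$.

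Take $k=\lceil10qn/\log n\rceil$ and $v=\pi\sqrt{n/(8k)}$, and let
$$\tilde\pi_y=\frac1n\sum_iQ_y\big(u_{N_{i1}}(v),\dots,u_{N_{id}}(v)\big).$$
In the Poisson model the summands are independent. By Lemma 8 they have means $Q_y(z(x_i))$. They are bounded by $O(n^{0.1})$, since $qv^2/2\le\frac{\pi^2}{160}\log n$. Hoeffding's inequality gives $|\tilde\pi_y-\pi_y|\le3\alpha$ except with probability $e^{-\Omega(n^{0.8})}$. A union bound over $Y$ and the passage to exactly $k$ samples cost a factor $e^{O(\log^2n)}$.

Now replace by zero every $\tilde\pi_y\le6\alpha$. A zeroed coordinate has $\pi_y\le9\alpha$, and a surviving one has $\pi_y\ge3\alpha$. In either case its squared error is at most $9\alpha\pi_y$. The total squared error is at most $9\alpha=\epsilon^2$.

**Part (b).** For $y\in Y$, define a tuple $p^y$ as follows. Its $r$th distribution is uniform on the first half of $[n]$ if $y_r=-1$, and on the second half otherwise. Every element has $z(x_i)=\pm y$, so $\pi(p^y)$ is the basis vector $e_y$.

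The total count $\sum_rN_{ir}$ of an element is a sum of independent indicators, with mean at most $d/750$. By the Chernoff bound, it exceeds $d/100$ with probability at most $(100e/750)^{d/100}\le n^{-2}$. The number of count vectors with total at most $d/100$ is at most $(101e)^{d/100}\le e^{d/16}$. Let $W$ be the span of their coefficients $\beta(j)$. On every $p^y$, the estimate lies in $W$ with probability at least $1-1/n$.

The squared lengths of the projections of the $e_y$ onto $W$ sum to $\dim W=o(|Y|)$. So some $e_y$ is at distance $1-o(1)$ from $W$. ∎

## B Proofs for Section 5.1

*Proof of Lemma 8.* The even part of the Hermite generating function is $\sum_jH_{2j}(v)z^{2j}/(2j)!=e^{-z^2}\cosh(2vz)$. Also $H_{2j}(0)=(-1)^j(2j)!/j!$. Setting $z=\mathrm i\sqrt\lambda$ gives the expectation.

For the bound, let $v\ge0$, $A=4j+1$ and $w(v)=u_j(v)e^{-v^2/2}$. Then $w''+(A-v^2)w=0$, with $w(0)=1$ and $w'(0)=0$. The quantity $w'^2+(A-v^2)w^2$ has derivative $-2vw^2$, so it never exceeds $A$. This gives $w^2\le2$ when $v^2\le A/2$.

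It also gives $|w'|\le\sqrt A$ on $[0,\sqrt A]$, and hence $|w|\le1+A$ there. Beyond $\sqrt A$, the function $w^2$ is convex and tends to zero, so it decreases. Thus $|w|\le1+A\le1+2v^2$ when $v^2\ge A/2$. ∎

*Proof of Lemma 9.* In the Poisson model, Lemma 8 gives $\mathbb E\tilde S=S_p$. For $|\xi|\le\rho$, each of the $n$ independent summands is bounded by $\ell^{O(1)}k^{\rho^2/(2C)}\le k^{1/2-3c}$, for a suitable $c>0$. So the integral has expectation $O(\sqrt n\,k^{1/2-3c})\le k^{1-2c}$. Changing one $N_i$ changes it by $O(k^{1/2-3c})$. McDiarmid's inequality bounds the failure probability by $e^{-\Omega(k^{3c})}$, and Section 3.1 transfers this to a fixed sample size. ∎

*Proof of Lemma 10.* Each $P_j$ is a polynomial times a Gaussian in $t$. For complex $\lambda$, we have $\sum_j|poi(\lambda,j)|=e^{|\lambda|-\operatorname{Re}\lambda}$. Hence, for real $s$ and $y$,
$$\sum_j|P_j(s+\mathrm iy)|\le e^{C|y|^2/(2\ell)}.\tag{3}$$

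Fix $\sqrt C<\rho'<\rho''<\rho$. Using a radial cutoff and a fine partition of unity on the sphere, choose finitely many unit vectors $\theta$ and smooth functions $m_\theta$ with bounded derivatives, such that:

- $\sum_\theta m_\theta=1$ for $|\xi|\ge\rho''$;
- $\xi\cdot\theta\ge\max\{\rho',|\xi|/2\}$ on the support of $m_\theta$.

Let $T=\rho'\ell/C$, and define $K_\theta$ by $\hat K_\theta(\xi)=m_\theta(\xi)e^{-T\xi\cdot\theta}$. The norm $\|K_\theta\|_1$ is at most a constant times the sum of the $L_1$ norms of the derivatives of $\hat K_\theta$ of order at most $2d$. Therefore
$$\|K_\theta\|_1\le\ell^{O(1)}e^{-T\rho'}=\ell^{O(1)}k^{-\rho'^2/C}.$$

The transform of $P_j(\cdot-\mathrm iT\theta)$ is $e^{T\xi\cdot\theta}\hat P_j(\xi)$. So $P_j-\sum_\theta K_\theta*P_j(\cdot-\mathrm iT\theta)$ is a Schwartz function whose transform is supported in $|\xi|\le\rho''$. Its integral against $\mu$ is zero. Summing over $j$ and using (3),
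$$\sum_j\Big|\int P_j\,d\mu\Big|\le\|\mu\|\sum_\theta\|K_\theta\|_1\,e^{CT^2/(2\ell)}\le\|\mu\|\,\ell^{O(1)}k^{-\rho'^2/(2C)}.$$
Since $\rho'^2>C$, the lemma follows. ∎

## C Proofs of Proposition 12 and Theorem 4

*Proof of Proposition 12.* Fix $C'\in(1,\rho^2)$ and let $k'=C'k$. Take $c<1/4$ from Lemma 10 for $C'$ and $\rho$, and let $a$ be small relative to $c$. Since their transforms agree near zero, $h^0$ and $h^1$ have the same weight and the same integrals of each $x_r$.

*Fattening.* Let $J=\{0,\dots,\lfloor k^{9a}\rfloor\}^d$. For each $j\in J$, add to both measures an atom of weight $k^{1-c}$ at $t(j/k')$. This adds $o(n)$ to the weight and $o(1)$ to each $\int x_r$. Multiply both measures by a common factor $1-o(1)$, so that the weight is at most $n-1$ and each $m_r=\int x_r$ is at most $1$. Add an atom at the origin to make the weight exactly $n-1$.

*Two random tuples.* For $b\in\{0,1\}$, draw $n-1$ points $t$ independently from the $b$th measure, normalized. Give the first $n-1$ elements the types $x(t)$, and give element $n$ the type $(1-m_r)_r$. Each total mass $\sum_ix_{ir}$ has mean $1$ and variance at most $k^{-1+O(a)}$. The sum of $F$ over the drawn points also has variance at most $k^{-1+O(a)}$.

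Normalize each distribution to obtain a tuple $p$. By Chebyshev's inequality and (1), with probability $1-o(1)$ the value $\pi_{f_0}(p)$ is within $k^{-1/4}$ of a fixed number $z_b$, where
$$z_0-z_1=(1-o(1))\int F\,d(h^0-h^1).$$

*Indistinguishability.* Give each element Poisson counts with means $k'$ times its unnormalized type. The first $n-1$ count vectors are independent with a common law $R^b$. The last is independent of them, and its law does not depend on $b$.

By Lemma 10, $\|R^0-R^1\|_1\le3k^{-1/2-c}$. Fattening gives $R^b(j)\ge k^{-c-O(a)}$ for $j\in J$. The tail assumption and Poisson tail bounds give $\sum_{j\notin J}|R^0(j)-R^1(j)|=O(1/(kn))$. The squared Hellinger distance is therefore at most
$$\sum_{j\in J}\frac{(R^0(j)-R^1(j))^2}{R^0(j)+R^1(j)}+O\Big(\frac1{kn}\Big)\le k^{-1-c+O(a)}=o(1/n).$$
So the laws of the full count arrays are at total variation distance $o(1)$.

With probability $1-o(1)$, the counts contain at least $k$ samples from each distribution. Keeping $k$ at random yields independent samples from $p$. Given an estimator of $\pi_f$ with error at most $\epsilon$, subtract the estimate of Fact 11. The result is within $\epsilon+k^{-a/2+o(1)}$ of $z_b$ with probability $2/3-o(1)$. Since $b$ cannot be identified with this probability, $|z_0-z_1|\le2\epsilon+k^{-a/2+o(1)}$. ∎

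*Proof of Theorem 4.* Fix $1<\rho_1<\rho_2<\rho_3<\sqrt C$. Let $q$ be a tuple on $[n]$ minimizing $\int_{|\xi|\le\rho_3}|\tilde S-S_q|$. Estimate $\pi_f$ by
$$\pi_{f_0}(q)+\sum_if_1(N_i/(Ck)).$$
This is the integral of $f$ against a nonnegative measure that does not depend on $f$. By Fact 11, it suffices to compare $\pi_{f_0}(q)$ with $\pi_{f_0}(p)$. By Lemma 9, we may assume $\int_{|\xi|\le\rho_3}|S_p-S_q|\le2k^{1-c}$.

Take a Schwartz function $0\le w_0\le1$ with $w_0(0)=1$ and compactly supported transform, and let $w(t)=w_0(t/k^{2a})$. Take a real Schwartz function $\varphi$ with $\hat\varphi=1$ for $|\xi|\le\rho_1$ and $\hat\varphi=0$ for $|\xi|\ge\rho_2$. Put
$$D=w\cdot(h_p-h_q),\qquad\nu=\varphi*D.$$
The transform $\hat w$ has $L_1$ norm $O(1)$ and is supported in a ball of radius $o(1)$. Hence $\|\nu\|_\infty=O(k^{1-c})$. By the decay of $w$ and $\varphi$, $\int_{|t|>k^{4a}}|t|^4|\nu|=k^{-\omega(1)}$. Together these give $\int(1+|t|^2)|\nu|\le k^{1-c+O(a)}$.

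The measures $h^0=wh_p+\nu_-$ and $h^1=wh_q+\nu_+$ differ by $D-\varphi*D$. For small $a$, they satisfy the hypotheses of Proposition 12 with $\rho=\rho_1$. On the support of $F$ we have $w=1-O(k^{-a})$, and $\int|F|\,d(h_p+h_q)=O(\ell)$ by (1). Thus
$$\int F\,d(h^0-h^1)=\pi_{f_0}(p)-\pi_{f_0}(q)+O\big(\ell k^{-a}+k^{-c+O(a)}\big),$$
and Proposition 12 finishes the proof. ∎

## D Proof of Proposition 14

Throughout, the sample size is $k'\in[k,Ck]$, and $e_r$ is the $r$th unit vector. We first show that any accurate linear estimator has small coefficients, up to an affine function.

**Lemma 16.** *Suppose that on every tuple, $\sum_i\beta(N_i)$ lies in some interval of length $2K$ with probability at least $2/3$. Let $1\le U=k^{o(1)}$, and let $A$ be the affine function agreeing with $\beta$ at $0,e_1,\dots,e_d$. Then $|\beta-A|\le k^{-1/2+o(1)}$ on $\{0,\dots,U\}^d$.*

*Proof.* At each point of the cube, $\beta-A$ is a sum of at most $(dU)^2$ second differences
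$$\Delta=\beta(j+e_r+e_{r'})-\beta(j+e_r)-\beta(j+e_{r'})+\beta(j),$$
with $j$ in the cube. It suffices to bound each such $\Delta$.

Let $s=2j+e_r+e_{r'}$. Form a tuple with $\lfloor\min\{n/3,\,k/(2U+2)\}\rfloor=k^{1-o(1)}$ pairs of elements, each element of type $s/(2k')$. One further element holds the remaining mass. Call a pair *special* if its count vectors are $(j,\ j+e_r+e_{r'})$ or $(j+e_r,\ j+e_{r'})$.

A pair has total count $s$, its mode, with probability $k^{-o(1)}$. Given this, it splits in one of these two nearly even ways with probability $k^{-o(1)}$. So the number of special pairs has mean $k^{1-o(1)}$. By the Efron–Stein inequality its variance is $O(k)$. It is therefore $k^{1-o(1)}$ with probability $1-o(1)$.

Condition on the set of special pairs and on all other counts. By the multinomial formula, the special pairs choose between their two options independently, with a common probability in $[\frac13,\frac23]$. If there are $m$ of them, the estimate is a constant plus $\Delta$ times a binomial with $m$ trials. For $\Delta\ne0$, it lies in an interval of length $2K$ with probability $O((1+K/|\Delta|)/\sqrt m)$. Hence $|\Delta|\le k^{-1/2+o(1)}$. ∎

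This bound does not make the variance small. The next lemma locates the mean anyway.

**Lemma 17.** *Let $\gamma:\mathbb N^d\to\mathbb R$ satisfy $|\gamma|\le b=k^{-1/2+o(1)}$. Let $\bar\gamma(x)$ be the expectation of $\gamma$ on independent Poisson counts with means $k'x_r$. Consider a tuple whose probabilities are all at most $\zeta=k^{-1+o(1)}$. Suppose that, with exactly $k'$ samples, $\sum_i\gamma(N_i)$ lies in an interval $I$ with probability at least $0.6$. Then $\sum_i\bar\gamma(x_i)$ is within $o(1)$ of $I$.*

*Proof.* Draw an infinite sample sequence from each distribution. For $m\in\mathbb N^d$, let $L(m)$ be $\sum_i\gamma(N_i)$ computed from the first $m_r$ samples of each sequence. Put $m^*=k'\mathbf 1$, and suppose $\|m-m^*\|_\infty\le k^{0.6}$.

Apply the Efron–Stein inequality to $L(m)-L(m^*)$. Resampling any sample changes this difference by $O(b)$. There are $O(k^{0.6})$ samples used by only one of the two terms. A sample used by both matters only if its old or new value coincides with one of those, which has probability $O(k^{0.6}\zeta)$. The variance is thus $O(k^{0.6}b^2+k^{1.6}\zeta b^2)=o(1)$.

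Two added samples interact only if they coincide, so the second differences of $m\mapsto\mathbb EL(m)$ are $O(b\zeta)$. Hence
$$\mathbb EL(m)-\mathbb EL(m^*)=D\cdot(m-m^*)+O(k^{1.2}b\zeta)$$
for a fixed vector $D$ with entries $O(b)$. The error term is $o(1)$.

Now let the $m_r$ be independent $Poi(k')$ variables, and let $N_i$ be the resulting counts. With probability $1-o(1)$, $L(m^*)$ is within $o(1)$ of
$$Z=L(m)-D\cdot(m-m^*)=\sum_i\big[\gamma(N_i)-D\cdot(N_i-k'x_i)\big].$$
The summands are independent, and $\mathbb EZ=\sum_i\bar\gamma(x_i)$. Their third absolute central moments sum to at most $nk^{-3/2+o(1)}=k^{-1/2+o(1)}$.

If $\operatorname{Var}Z\le k^{-0.1}$, then $Z$ concentrates at its mean. Otherwise, the Berry–Esseen theorem shows that $Z$ falls on each side of its mean with probability $\frac12+o(1)$. In both cases, an interval at a fixed positive distance from $\mathbb EZ$ contains $L(m^*)$ with probability at most $\frac12+o(1)$. ∎

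*Proof of Proposition 14.* Fix $g\in\Gamma$, and let $\beta$ be the coefficients assigned to $f_g$. Put $U=\lceil\ell^{10}k/n\rceil$, so that $\ell^9\le U=k^{o(1)}$. With $A$ as in Lemma 16, let $\gamma=\beta-A$ on $\{0,\dots,U\}^d$ and $\gamma=0$ elsewhere. Then $|\gamma|\le b=k^{-1/2+o(1)}$ and $\bar\gamma(0)=0$. The sum $\kappa_0=\sum_iA(N_i)$ depends on neither the tuple nor the sample.

Suppose all probabilities in a tuple are at most $\ell^9/n$. Then all counts are at most $U$ with probability $1-o(1)$, and in that case the estimate is $\kappa_0+\sum_i\gamma(N_i)$. Lemma 17 gives, uniformly over such tuples,
$$\Big|\kappa_0+\sum_i\big(\bar\gamma(x_i)-f_g(x_i)\big)\Big|\le K+o(1).\tag{4}$$

*Test tuples.* For $|s|\le\ell^4$ let $x=x(t_0\mathbf 1+s)$, so that $nx_r=(1+s_r/t_0)^2\le\ell^9$. Take
$$m=\Big\lfloor\frac{(1-1/\ell)\,n}{\max\{1,\max_rnx_r\}}\Big\rfloor$$
elements of type $x$. Let $\sigma=2d\ell/n$. Put the remaining mass of the $r$th distribution on elements of type $\sigma e_r$, together with at most one lighter element. This uses at most $n/(2\ell)+d\le n/\ell$ further elements, so the tuple fits in $[n]$. Note that $f_g(\sigma e_r)=0$.

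Let $v_r=\bar\gamma(\sigma e_r)/\sigma$ and $\kappa=\kappa_0+\sum_rv_r$. Rounding and the lighter elements contribute $O(b+1/n)$, so (4) becomes
$$\big|\kappa+m\big(\bar\gamma(x)-v\cdot x-f_g(x)\big)\big|\le K+o(1).\tag{5}$$
The same construction with $m=0$ gives $|\kappa|\le K+o(1)$.

*The operator.* For all $s\in\mathbb R^d$ define
$$G_kg(s)=\kappa+n\big(\bar\gamma(x)-v\cdot x\big),\qquad x=x(t_0\mathbf 1+s).$$
Every ingredient is linear in $\beta$, so the same formula defines a linear map $G_k$ on $\operatorname{span}\Gamma$. For $g\in\Gamma$ we have three bounds.

1. On a fixed bounded set, $m/n\to1$ and $nf_g(x)=g(s)$. So (5) gives $|G_kg-g|\le K+o(1)$ there.
2. For $|s|\le\ell^4$, we have $n/m=O(1+|s|^2)$. So (5) gives $|G_kg(s)|=O(1+|s|^2)$.
3. Everywhere, $|\gamma|\le b$ gives $|G_kg(s)|=O(k(1+|s|^2))$.

Choose a basis of $\operatorname{span}\Gamma$ from $\Gamma$. By the second bound, there is a subsequence along which $\mathbf 1_{|s|\le\ell^4}\,G_kg/(1+|s|^2)$ converges weak-\* in $L_\infty$ for each basis element, and hence for every $g$ in the span. Write the limit as $Gg/(1+|s|^2)$. Then $G$ is linear, and the first bound gives $\|Gg-g\|_\infty\le K$ on $\Gamma$.

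*Its range.* Let $|\xi_0|>\rho>\sqrt C$. Choose $\psi$ with $\hat\psi$ compactly supported in $|\xi|>\rho$, with $\hat\psi(\xi_0)\ne0$, and with $|\psi(s)|=O(e^{-\sqrt{|s|}})$. A Gevrey bump of order $3/2$ serves as $\hat\psi$.

The function $\psi$ annihilates $\kappa-nv\cdot x$, which is a polynomial in $s$. Also $\bar\gamma(x(t))=\sum_j\gamma(j)P_j(t)$. So Lemma 10, applied to a translate of $\psi$, gives
$$\Big|\int\psi\,G_kg\Big|\le nb\,k^{-1/2-c}\|\psi\|_1=o(1).$$
By the third bound, the region $|s|>\ell^4$ contributes $o(1)$ to this integral. Hence $\int\psi\,Gg=0$.

The same holds for every translate of $\psi$, so the transform of $Gg$ vanishes near $-\xi_0$. As $\xi_0$ was arbitrary, $Gg\in\mathcal B_{\sqrt C}$. ∎

## E The Constant $\Lambda_d$

**Lemma 18.** *The infimum defining $\Lambda_d(\rho)$ is unchanged if $\varphi$ must be real, radial and Schwartz, with $\hat\varphi=1$ near the closed unit ball and $\hat\varphi$ compactly supported in $|\xi|<\rho$.*

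*Proof.* Taking the real part and averaging over rotations preserve the constraints and do not increase the norm. Let $m$ be smooth and radial, equal to $1$ near the closed unit ball, and compactly supported in $|\xi|<\rho$. Write
$$\hat\varphi=m+m(\hat\varphi-1)+(1-m)\hat\varphi.$$
Each term is the transform of an $L_1$ function. Dilate the second slightly outward and the third slightly inward. Both are then supported strictly inside $1<|\xi|<\rho$. The norm changes arbitrarily little, because dilation is continuous in $L_1$.

Finally, convolve the transform with a narrow, smooth, radial probability bump. This makes $\varphi$ Schwartz and multiplies it by a function of modulus at most $1$. ∎

*Proof of Proposition 6(a).* For the upper bounds, let $\hat\varphi$ be the indicator of the ball of radius $1+\eta/2$, convolved with a smooth probability bump of radius $\eta/2$. Then $\varphi(t)=D(t)v(\eta t)$, where $v$ is a fixed Schwartz function with $|v|\le1$. The Bessel function estimate $|D(t)|=O_d((1+|t|)^{-(d+1)/2})$ gives the bound for $d\ge2$. For $d=1$, we have $D(t)=\sin((1+\eta/2)t)/(\pi t)$, which gives $\frac4{\pi^2}\log\frac1\eta+O(1)$.

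For the lower bound when $d=1$, any admissible $\varphi$ has $|\hat\varphi|\le\|\varphi\|_1$. So
$$\Big|\varphi(t)-\frac{\sin t}{\pi t}\Big|\le\frac{\eta\|\varphi\|_1}\pi.$$
Integrating over $|t|\le T=1/(\eta\log\frac1\eta)$ gives $(1+o(1))\|\varphi\|_1\ge\frac4{\pi^2}\log T-O(1)$.

For $d\ge2$, let $\Omega(|t|)$ be the transform of the uniform probability measure on the unit sphere. The function $\Omega(u)$ and its first $d$ derivatives are $O_d((1+u)^{-(d-1)/2})$. Consider the finite difference
$$g(t)=\sum_{j=0}^d(-1)^j\binom dj\,\Omega\big((1+j\eta)|t|\big).$$
It satisfies $|g(t)|=O_d\big(\min\{1,\eta|t|\}^d\,|t|^{-(d-1)/2}\big)=O_d(\eta^{(d-1)/2})$. The integral of $\Omega((1+j\eta)|t|)$ against $\varphi$ is the average of $\hat\varphi$ on the sphere of radius $1+j\eta$. So $\int g\varphi=1$, which gives the lower bound. ∎

*Proof of Proposition 6(b).* Let $B_R$ be the ball of radius $R$. For the upper bound, take
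$$\hat\varphi=\frac{\mathbf 1_{B_{(\rho+1)/2}}*\mathbf 1_{B_{(\rho-1)/2}}}{\operatorname{vol}B_{(\rho-1)/2}}.$$
Cauchy–Schwarz and Plancherel give $\|\varphi\|_1\le\big(\frac{\rho+1}{\rho-1}\big)^{d/2}\le e^{d/(\rho-1)}$.

For the lower bound, take $\varphi$ as in Lemma 18, and let $R=d/(2e\rho)$. As in the uncertainty principle of [5], little of $\varphi$ lies in $B_R$:
$$\int_{B_R}|\varphi|\le\frac{\operatorname{vol}B_R\operatorname{vol}B_\rho}{(2\pi)^d}\|\varphi\|_1\le\Big(\frac{eR\rho}d\Big)^d\|\varphi\|_1=2^{-d}\|\varphi\|_1.$$

Now use the classical Chebyshev window $b(t)=\cos\big(\sqrt{t\cdot t-R^2}\big)/\cosh R$. It is entire, with $|b(s+\mathrm iy)|=O(e^{|y|})$. By the Paley–Wiener–Schwartz theorem, its transform is supported in the closed unit ball. Hence $\int b\varphi=b(0)=1$.

On $\mathbb R^d$ we have $|b|\le1$, and $|b|\le2e^{-R}$ outside $B_R$. Therefore
$$1\le(2^{-d}+2e^{-R})\|\varphi\|_1\le3e^{-R}\|\varphi\|_1.\qquad∎$$
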